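\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\hu}{\hat u}
\newcommand{\hv}{\hat v}
\newcommand{\hz}{\hat z}
\newcommand{\hd}{\hat d}
\newcommand{\hb}{\hat\beta}
\newcommand{\hW}{\widehat W}
\newcommand{\hB}{\widehat B}
\newcommand{\Ap}{A_{\perp}}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}

\title{A Short Proof and a Correction for the Limit Theory\\
of Supervised Centrality Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SuperCENT estimates the centralities of a noisy network jointly with their
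effects on an outcome. The main theorem of \citet{cai2021} asserts that the
estimation errors equal explicit Gaussian terms up to a vanishing relative
error. We show that this theorem is false as stated: the estimated network
effect can carry a bias that exceeds its standard error, even for a rank-one
network with fixed parameters. We then give a short, self-contained proof of
the same conclusions under explicit additional conditions, with rates for the
remainders. The proof rests on one inequality and one linearization.
Counterexamples show that none of the additional conditions can be deleted.
\end{abstract}

\noindent{\it Keywords:} Hub and authority centralities, Network regression,
Gaussian approximation, Asymptotic bias

\section{Introduction}

Regressions of an outcome on network centrality are routine in economics,
finance and sociology. The centrality must be computed from a network that is
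measured with error, and this error passes into the regression.
\citet{cai2021} proposed SuperCENT, which fits the network and the regression
in a single least squares problem. Their main result, Theorem~1 of the revised
version of their paper, will be called the \emph{original theorem}. It draws
two conclusions:
\begin{enumerate}
\item[(C1)] The error of each estimated centrality is an explicit Gaussian
vector plus a remainder of smaller order.
\item[(C2)] The same is true of the estimated regression coefficients.
\end{enumerate}
The original argument reaches consistency through four lemmas, a proposition,
a theorem and a corollary. It then writes the errors in terms of random block
matrices and replaces these matrices by their limits.

This article makes three contributions. First, we give a shorter route to
(C1) and (C2). One comparison of objective values, combined with the
Pythagorean identity, controls the estimation error and the residual together.
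Projecting the stationarity equation then yields the linear system that
defines the Gaussian term, with an explicit error. Beyond elementary facts, we
use only Weyl's inequality and the expected norm of a Gaussian matrix.

Second, we show that the original theorem cannot be proved under its stated
hypotheses, because it is false. In a rank-one example satisfying all of them,
the standardized error of the hub coefficient converges to $N(1,1)$ instead of
$N(0,1)$. Our theorem therefore keeps the original conclusions and adds a rate
condition for (C2). This condition is exactly the threshold in two families of
examples, one of which uses the recommended tuning parameter.

Lastly, we show that (C1) does follow from the original hypotheses when the
network has low rank and neither its relative spectral gap nor the network
effect vanishes. More generally we prove (C1) under three conditions, and give
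a counterexample for the removal of each.

Our work draws on two strands of literature. On the side of technique, the
Gaussian terms, the stationarity equations and the plan of proving consistency
by comparing objective values are all from \citet{cai2021}. Our use of the
spectral gap is a rank-one form of the curvature bound of \citet{vu2013}, and
one step borrows the residual argument of \citet{davis1970}. Approximating an
estimator by a Newton step from the truth is classical. Deterministic versions
are given by \citet{kuchibhotla2018} and, for low-rank models, by
\citet{zhong2026}. We do not invoke these general theorems.

On the side of bias, the phenomenon is known for two-stage regressions. For
estimated factors, \citet{bai2006} impose a rate condition that removes the
bias, and \citet{goncalves2014} find the bias when the condition fails.
\citet{ycai2022} establishes asymptotic bias for regression on the
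centralities of sparse networks, and the first version of \citet{cai2021}
discusses attenuation of the two-stage estimator. We know of no earlier
counterexample to the original theorem and no other proof of its conclusions.

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the
estimator. Section~\ref{sec:theory} states the results and
Section~\ref{sec:conclusion} concludes. All proofs are in the Supplement that
follows the references.

\section{The unified framework}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_Z$ for the
projection onto the column space of $Z$. The data are an adjacency matrix
$A\in\mathbb R^{n\times n}$, a fixed design $X\in\mathbb R^{n\times p}$ and a
response $y\in\mathbb R^n$, generated by
\begin{equation}\label{eq:model}
A=A_0+E=d\,uv^\top+\Ap+E,\qquad y=X\beta_x+u\beta_u+v\beta_v+\eps .
\end{equation}
Here $\Ap=\sum_{l=2}^r d_lu_lv_l^\top$ and $d>d_2\ge\dots\ge d_r\ge0$, with
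$d_2=0$ if $r=1$. Each of the families $(u,u_2,\dots,u_r)$ and
$(v,v_2,\dots,v_r)$ consists of orthogonal vectors of length $\sqrt n$. The
vectors $u$ and $v$ are the hub and authority centralities. Put $W=(X,u,v)$
and $\beta=(\beta_x^\top,\beta_u,\beta_v)^\top$. All parameters may depend on
$n$, and limits are taken as $n\to\infty$.

\section{Methodology}\label{sec:method}

Given $\lambda>0$, the SuperCENT estimator $(\hu,\hv,\hb,\hd)$ is any global
minimizer of
\begin{equation}\label{eq:objective}
\frac1n\|y-(X,\bar u,\bar v)\bar\beta\|^2
+\frac{\lambda}{n^2}\|A-\bar d\,\bar u\bar v^\top\|_F^2
\quad\text{subject to}\quad\|\bar u\|=\|\bar v\|=\sqrt n .
\end{equation}
As in the original theorem, signs are chosen so that $u^\top\hu\ge0$ and
$v^\top\hv\ge0$.

\section{Theoretical properties}\label{sec:theory}

We first fix notation and assumptions. Let $Q=I-P_W$ and
$B=(\beta_uI_n,\ \beta_vI_n)$. Define $\eta_u$, $\eta_v$ and
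$\eta_\beta=(\eta_{\beta_x}^\top,\eta_{\beta_u},\eta_{\beta_v})^\top$ by
\begin{gather}
\left[\frac{\lambda d}{n}
\begin{pmatrix}dnI&-\Ap\\-\Ap^\top&dnI\end{pmatrix}+B^\top QB\right]
\begin{pmatrix}\eta_u\\\eta_v\end{pmatrix}
=B^\top Q\eps+\frac{\lambda d}{n}
\begin{pmatrix}(I-P_u)Ev\\(I-P_v)E^\top u\end{pmatrix},\label{eq:eta}\\
\eta_\beta=(W^\top W)^{-1}W^\top(\eps-\beta_u\eta_u-\beta_v\eta_v).
\label{eq:etabeta}
\end{gather}
These are the leading terms of the original theorem, which writes them as a
matrix $C$ applied to $(\eps^\top,\operatorname{vec}(E)^\top)^\top$.
Vectorizing \eqref{eq:eta} gives the first two block rows of $C$, and
partialling out $X$ in \eqref{eq:etabeta} gives the other three.

\begin{assumption}\label{as:noise}
The entries of $E$ and $\eps$ are mutually independent centered Gaussian
variables, with variances $\sigma_a^2>0$ and $\sigma_y^2>0$ respectively.
\end{assumption}

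\begin{assumption}\label{as:design}
The dimension $p$ is bounded, $n>p+2$, and $W^\top W$ has condition number at
most $\tau^{-2}$ for a constant $\tau>0$.
\end{assumption}

\begin{assumption}\label{as:snr}
With $\kappa=\sigma_a^2/\{n(d-d_2)^2\}$ and $\lambda_0=n\sigma_y^2/\sigma_a^2$,
\[
\rho:=\sqrt{\kappa\,(1+\lambda_0/\lambda)}\longrightarrow0 .
\]
\end{assumption}

By Assumption~\ref{as:noise}, $(\eta_u,\eta_v,\eta_\beta)$ is exactly centered
Gaussian with covariance
$C\operatorname{diag}(\sigma_y^2I_n,\sigma_a^2I_{n^2})C^\top$. The content of
the original theorem thus lies in the statements
\begin{gather}
\frac{\|\hu-u-\eta_u\|}{\|\eta_u\|}+\frac{\|\hv-v-\eta_v\|}{\|\eta_v\|}
\overset{P}{\longrightarrow}0,\tag{C1}\\
\frac{\|\hb_j-\beta_j-\eta_{\beta_j}\|}{\|\eta_{\beta_j}\|}
\overset{P}{\longrightarrow}0,\qquad j\in\{x,u,v\}.\tag{C2}
\end{gather}
Write $\beta_*=(\beta_u^2+\beta_v^2)^{1/2}$. The hypotheses of the original
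theorem are equivalent to Assumptions~\ref{as:noise}--\ref{as:snr} together
with
\begin{equation}\label{eq:original}
\rho\,\sigma_y/\beta_*\to0,\qquad
\sigma_y=o\big(\sqrt{n/\log n}\big),\qquad |\beta_u|\asymp|\beta_v| .
\end{equation}
Our statement involves the relative gap $g=1-d_2/d$ and the two quantities
\[
\gamma=\sqrt{\frac{\kappa}{g}}\,
\min\Big\{1,\frac{\beta_*}{d\sqrt\lambda}\Big\},\qquad
\zeta=\frac{\sigma_y^2}{g\,(\lambda d\sigma_a+\sqrt n\,\beta_*\sigma_y)} .
\]

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under
Assumptions~\ref{as:noise}--\ref{as:snr}.
\begin{enumerate}
\item Centralities: suppose that $|\beta_u|\asymp|\beta_v|>0$ and
\begin{equation}\label{eq:cond1}
\limsup r/n<1,\qquad\zeta\to0,\qquad\gamma\to0 .
\end{equation}
Then (C1) holds, and its left side is $O_P(\rho+\gamma+\zeta)$.
\item Network effect: with no further condition,
\begin{equation}\label{eq:betarate}
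\|\hb-\beta-\eta_\beta\|
=O_P\Big(\frac{\rho\,\sigma_y}{\sqrt n}+\beta_*\rho(\rho+\gamma)\Big).
\end{equation}
Moreover, (C2) holds for each $j$ such that
$\beta_*\rho(\rho+\gamma)=o\{(\E\|\eta_{\beta_j}\|^2)^{1/2}\}$. It holds for
all $j$ if
\begin{equation}\label{eq:cond2}
\sqrt n\,\rho(\rho+\gamma)\,\beta_*/\sigma_y\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

The definitions give $\gamma\le\min\{\rho/\sqrt g,\ \rho^2\beta_*/\sigma_y\}$
and $\sqrt n\,\zeta\le\min\{\sigma_y/(g\beta_*),\ \rho\sqrt{\lambda_0/\lambda}\}$.
Hence $\gamma$ and $\zeta$ drop out in the usual settings, as follows.

\begin{corollary}\label{cor:usual}
Assume the hypotheses of the original theorem and $\limsup r/n<1$. Suppose
either that $g$ and $\beta_*$ are bounded away from zero, or that
$\beta_*/\sigma_y$ and $\lambda_0/\lambda$ are bounded. Then (C1) holds. If
also $\sqrt n\,\rho^2\beta_*/\sigma_y\to0$, then (C2) holds.
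\end{corollary}

For instance, fix $r,d,d_2,\sigma_a,\sigma_y$ and nonzero $\beta_u,\beta_v$.
Both conclusions then hold when $\lambda/\sqrt n\to\infty$, which covers the
choice $\lambda=\lambda_0$ recommended by \citet{cai2021}. In this setting the
original theorem asks only that $\lambda\to\infty$. The next result shows that
this is not enough.

\begin{proposition}[Bias of the network effect]\label{prop:bias}
Let $r=1$, let $X=\mathbf 1$ be the intercept, and let $\mathbf 1,u,v$ be
orthogonal. Take $d=\sigma_y=\beta_u=\beta_v=1$, $\kappa\to0$ and
$\lambda\to\infty$. Then the hypotheses of the original theorem hold,
$\sqrt n\,\eta_{\beta_u}\Rightarrow N(0,1)$, and
\begin{equation}\label{eq:bias}
\hb_u-\beta_u=\eta_{\beta_u}+\frac1\lambda-\frac\kappa2
+o_P\Big(\kappa+\frac1\lambda+\frac1{\sqrt n}\Big).
\end{equation}
\end{proposition}

\begin{remark}[Failure of (C2) and sharpness of \eqref{eq:cond2}]
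With $\sigma_a=1$ and $\lambda=\sqrt n$, expansion \eqref{eq:bias} gives
$\sqrt n(\hb_u-\beta_u)\Rightarrow N(1,1)$, whereas (C2) would give $N(0,1)$.
More generally, for $\sigma_a=1$, (C2) holds in this example if and only if
$\lambda/\sqrt n\to\infty$. For $\lambda=\lambda_0=1/\kappa$ the bias is
$\kappa/2$, and (C2) holds if and only if $\sqrt n\,\kappa\to0$. In both
families the threshold is exactly \eqref{eq:cond2}.
\end{remark}

\begin{remark}[The gap in the original proof]
The original proof uses consistency to replace $\hu$ by $u$ in the normal
equations. This discards terms such as $(\hu-u)^\top\eps$. Since $\hu$ is
fitted to $\eps$, that term can dominate $u^\top\eps$ even though
$\|\hu-u\|/\|u\|\to0$. It produces the summand $1/\lambda$ in \eqref{eq:bias}.
\end{remark}

\begin{proposition}[The conditions for the centralities]\label{prop:needed}
For each of the three conditions in \eqref{eq:cond1}, there is a sequence of
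models that satisfies the other two and all hypotheses of the original
theorem, and for which (C1) fails.
\end{proposition}

\section{Conclusion and discussion}\label{sec:conclusion}

We derived the Gaussian expansions of SuperCENT from one inequality and one
linearization, and showed that they require more than the original hypotheses.
The extra conditions for the centralities matter only in extreme regimes. The
condition for the network effect matters for inference, since without it
intervals centered at $\hb_u$ can have coverage tending to zero.

We do not claim that \eqref{eq:cond1} or \eqref{eq:cond2} is necessary for
every individual sequence of models. Our results concern the global minimizer,
as does the original theorem. A data-driven bias correction that remains valid
beyond \eqref{eq:cond2} is a natural next step.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
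\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large\bf Supplement}\end{center}

Section~\ref{sec:proof} is the complete proof of Theorem~\ref{thm:main}.
Section~\ref{sec:examples} treats the counterexamples and is not needed for
that proof.

\section{Proof of the main result}\label{sec:proof}

\subsection{Notation}

We write $Y\lesssim Y'$, or $Y=O_P(Y')$, if $\|Y\|\le K_nY'$ with probability
tending to one for some tight sequence $K_n$. Here $Y'$ may be random. Note
that $Y\lesssim Y'+o(1)\|Y\|$ implies $Y\lesssim Y'$; we call this
\emph{absorption}.

We first remove the scale factors. Divide $X,u,v$ by $\sqrt n$, the network
matrices by $nd$, the vector $\beta$ by $d\sqrt\lambda$, and $y,\eps$ by
$d\sqrt{\lambda n}$. Rescale the estimators and the Gaussian terms
accordingly, and keep all names. Now $\|u\|=\|v\|=1$, $A_0=uv^\top+\Ap$ with
$\|\Ap\|=1-g$, and the objective is proportional to
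$\|y-(X,\bar u,\bar v)\bar\beta\|^2+\|A-\bar d\,\bar u\bar v^\top\|_F^2$.
In terms of the original parameters, set
\[
s=\frac{\sigma_a}{d\sqrt n},\qquad t=\frac{\sigma_y}{d\sqrt\lambda},\qquad
b=\frac{\beta_*}{d\sqrt\lambda}.
\]
The entries of $E$ and $\eps$ now have variances $s^2/n$ and $t^2/n$. We have
$BB^\top=b^2I$ and
\[
\rho=\frac{\sqrt{s^2+t^2}}{g},\qquad
\gamma=\frac{s\min(1,b)}{g^{3/2}},\qquad
\zeta=\frac{t^2}{g\sqrt n\,(s+bt)} .
\]
Since $W$ has a unit column, its singular values lie in $[\tau,1/\tau]$. An
$n\times n$ matrix with independent $N(0,1)$ entries has expected norm at most
$2\sqrt n$ \citep[Section~II.c]{davidson2001}. Hence
\[
\|E\|\lesssim s,\qquad\|\eps\|\lesssim t,\qquad
\|W^\top\eps\|\lesssim t/\sqrt n .
\]

Pairs of vectors are stacked into columns: $z=(u,v)$, $\hz=(\hu,\hv)$,
$\eta=(\eta_u,\eta_v)$ and $\delta=(\delta_u,\delta_v)=\hz-z$. Let
$\delta_\beta=\hb-\beta$. Let $\hW$ and $\hB$ be the plug-in versions of $W$
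and $B$, and put $D=\hW-W$, so that $\|D\|\le\|\delta\|$. Define
\[
\cS(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad
J=\begin{pmatrix}I-P_u&0\\0&I-P_v\end{pmatrix},\quad
H=I-\cS(\Ap),\quad M=H+B^\top QB,
\]
and set $\xi=(\xi_u,\xi_v)=J\cS(E)z$ and $h=(h_u,h_v)=J\hz=J\delta$. The unit
norms and the sign convention give $\|\delta-h\|\le\|\delta\|^2/2\le\|h\|^2$.
Definitions \eqref{eq:eta} and \eqref{eq:etabeta} become
\begin{equation}\label{eq:lin}
M\eta=\xi+B^\top Q\eps,\qquad W^\top W\eta_\beta=W^\top(\eps-B\eta).
\end{equation}

The regression residual is $e=y-\hW\hb=\eps-B\delta-\hW\delta_\beta$. The norm
constraints do not change the minimum, because scalar factors can be moved into
$\bar\beta$ and $\bar d$. All partial derivatives of the objective therefore
vanish at the minimizer:
\begin{equation}\label{eq:foc}
\hd=\hu^\top A\hv,\qquad\hW^\top e=0,\qquad
\hd\,\{\hd I-\cS(A)\}\hz=\hB^\top e .
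\end{equation}
The middle equation can be written as
\begin{equation}\label{eq:normal}
\hW^\top\hW\delta_\beta=\hW^\top(\eps-B\delta).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We use three lemmas, which are proved in Sections~\ref{sec:consistency}
and~\ref{sec:technical}.

\begin{lemma}\label{lem:cons}
Let $m=\|\delta\|+s$ and $\omega=(t^2+sm)^{1/2}$. Then $m\lesssim\rho$,
$|\hd-1|\lesssim g\rho$, and
\begin{gather}
\sqrt g\,\|\delta\|+(1+b)\|e\|\lesssim\omega\lesssim t+\min(m,\,s/\sqrt g),
\label{eq:energy}\\
\|\delta_\beta\|\lesssim t/\sqrt n+b\|\delta\|+\|D^\top\eps\|.\label{eq:crude}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:inverse}
$\|M^{-1}\|\le1/g$ and $\|M^{-1}B^\top Q\|\le2/\{\sqrt g\,(1+b)\}$.
\end{lemma}

\begin{lemma}\label{lem:size}
Let $a=s+bt/(1+b^2)$. If $|\beta_u|\asymp|\beta_v|>0$ and $\limsup r/n<1$,
then $\|\eta\|+a\lesssim\min(\|\eta_u\|,\|\eta_v\|)$.
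\end{lemma}

\paragraph{(1) Linearization.}
Apply $J$ to the last equation in \eqref{eq:foc}. We have
\[
J\{\hd I-\cS(A)\}\hz=Hh-\xi+(\hd-1)h-J\cS(E)\delta
\]
and $\|Hh-\xi\|\lesssim m$, so the left side becomes $Hh-\xi+O_P(g\rho m)$.

For the right side, put $\theta=t/\sqrt n+(b+t)\|\delta\|$. Then
$\|\hB-B\|\le\|\delta_\beta\|\lesssim\theta$ by \eqref{eq:crude}. Also
$W^\top e=-D^\top e$, so $\|(I-Q)e\|\lesssim\|\delta\|\|e\|$. Since
$JB^\top Q=B^\top Q$ and $QB\delta=QBh$, the right side becomes
\[
J\hB^\top e=B^\top Qe+O_P(\theta\|e\|),\qquad\text{where}\quad
Qe=Q(\eps-Bh-D\delta_\beta).
\]
Equating the two sides and subtracting \eqref{eq:lin} gives
\[
M(h-\eta)=-B^\top QD\delta_\beta+O_P(g\rho m+\theta\|e\|).
\]
By Lemma~\ref{lem:inverse}, \eqref{eq:energy} and
$\|\delta-h\|\lesssim\rho m$,
\[
\|\delta-\eta\|\lesssim\rho m+\frac{\theta\omega}{g(1+b)}
\le\rho m+\frac{t\,\omega}{g(1+b)\sqrt n}+\{\min(1,b)+t\}\frac{\omega}{g}\,m .
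\]
Use $\omega\lesssim t+m$ in the second term and $\omega\lesssim t+s/\sqrt g$
in the third. As $t/g\le\rho$ and $ts/g^{3/2}\le\rho^2$, we obtain
\begin{equation}\label{eq:key}
\|\delta-\eta\|\lesssim(\rho+\gamma)m+\frac{t^2}{g(1+b)\sqrt n}.
\end{equation}

\paragraph{(2) Centralities.}
If $b\le1$, then $s+bt\le2a$ and the last term of \eqref{eq:key} is at most
$2\zeta a$. If $b>1$, then $t/(1+b)\le a$ and that term is at most $\rho a$.
Since $m\le\|\delta-\eta\|+\|\eta\|+a$ and $\rho+\gamma\to0$, absorption gives
\[
\|\delta-\eta\|\lesssim(\rho+\gamma+\zeta)(\|\eta\|+a).
\]
Part~1 now follows from Lemma~\ref{lem:size}.

\paragraph{(3) Network effect.}
Subtracting the second equation in \eqref{eq:lin} from \eqref{eq:normal} gives
\begin{equation}\label{eq:diff}
W^\top W(\delta_\beta-\eta_\beta)
=D^\top\eps-D^\top B\delta-W^\top B(\delta-\eta)
-(\hW^\top\hW-W^\top W)\delta_\beta .
\end{equation}
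Only $D^\top\eps$ needs a new argument. Let $\Pi$ project onto the span of $z$
and a leading eigenvector of $\cS(A)$. It has rank at most two and is
independent of $\eps$. The second largest eigenvalue of $\cS(A_0)$ is $1-g$,
and by Weyl's inequality adding $\cS(E)$ moves each ordered eigenvalue by at
most $\|E\|$. So, with probability tending to one, all non-leading eigenvalues
of $\cS(A)$ are below $\hd-g/2$. Expanding $\hz$ in eigenvectors and using
\eqref{eq:foc} and $\|e\|\lesssim\rho$, we get
\[
\|(I-\Pi)\delta\|=\|(I-\Pi)\hz\|\le\frac2g\,\|\{\hd I-\cS(A)\}\hz\|
\lesssim\frac{\rho}{g}\,(b+\|\delta_\beta\|).
\]
The nonzero entries of $D^\top\eps$ are $\delta^\top f$ with $f=(\eps,0)$ and
$f=(0,\eps)$. Independence gives $\|\Pi f\|\lesssim t/\sqrt n$, so splitting
$\delta=\Pi\delta+(I-\Pi)\delta$ yields
\[
\|D^\top\eps\|\lesssim\rho t/\sqrt n+\rho^2(b+\|\delta_\beta\|).
\]
By \eqref{eq:crude} and absorption, $\|\delta_\beta\|\lesssim t/\sqrt n+b\rho$.
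Together with \eqref{eq:key} and $m\lesssim\rho$, this shows that each term on
the right of \eqref{eq:diff} is $O_P\{\rho t/\sqrt n+b\rho(\rho+\gamma)\}$.
Undoing the rescaling gives \eqref{eq:betarate}.

Finally, $\eta$ is a function of $(E,Q\eps)$, which is independent of
$W^\top\eps$. Hence
$\operatorname{Cov}(\eta_\beta)\succeq(t^2/n)(W^\top W)^{-1}$. Each
$\eta_{\beta_j}$ is a centered Gaussian vector of bounded dimension, so
\[
\tau t/\sqrt n\le(\E\|\eta_{\beta_j}\|^2)^{1/2}\lesssim\|\eta_{\beta_j}\| .
\]
The assertions about (C2) follow.\qed

\subsection{Consistency: proof of Lemma~\ref{lem:cons}}\label{sec:consistency}

When $\bar d=\bar u^\top A\bar v$, the network term of the objective equals
$\|A\|_F^2-\bar d^{\,2}$. Comparing the minimizer with
$(u,v,\beta,u^\top Av)$, where $u^\top Av=1+u^\top Ev$, therefore gives
\begin{equation}\label{eq:basic}
\|e\|^2\le\|\eps\|^2+\hd^2-1-2u^\top Ev .
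\end{equation}
By the Pythagorean identity, $\hd^2=\|A\hv\|^2-\|A\hv-\hd\hu\|^2$. Moreover,
\[
\|A_0\hv\|^2=1-\|h_v\|^2+\|\Ap h_v\|^2\le1-g\|h_v\|^2,\qquad
(A_0\hv)^\top E\hv\le u^\top Ev+2\|E\|\|\delta_v\| .
\]
Expand $\|A\hv\|^2=\|A_0\hv+E\hv\|^2$ and substitute into \eqref{eq:basic}:
\[
\|e\|^2+\|A\hv-\hd\hu\|^2+g\|h_v\|^2
\le\|\eps\|^2+4\|E\|\|\delta_v\|+\|E\|^2 .
\]
Adding the same inequality for $A^\top$ gives
\begin{equation}\label{eq:one}
\|e\|^2+\|\{\hd I-\cS(A)\}\hz\|^2+g\|\delta\|^2\lesssim t^2+sm=\omega^2 .
\end{equation}

The lemma is now read off. By \eqref{eq:one}, $gm^2\lesssim t^2+sm$, so
$m\lesssim s/g+t/\sqrt g\lesssim\rho$ and $\omega\lesssim t+s/\sqrt g$. Also
$\omega\le t+m$, because $s\le m$. Since $m\lesssim\rho$, we have
$\hd=\hu^\top A\hv\to1$ in probability. By \eqref{eq:basic} and
$|\hd|\le\|A\|$,
\[
1-2\|E\|-\|\eps\|^2\le\hd^2\le(1+\|E\|)^2,
\]
so $|\hd-1|\lesssim s+t^2\lesssim g\rho$. Next, $\|D\|\lesssim\rho$ makes
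$\hW$ well conditioned, and \eqref{eq:normal} gives \eqref{eq:crude}. In
particular $\|\delta_\beta\|=o_P(1+b)$. Hence
$(1+b)\|e\|\lesssim\|e\|+\|\hB^\top e\|\lesssim\omega$ by \eqref{eq:foc} and
\eqref{eq:one}.\qed

\medskip
The bound on $\|\delta\|$ applies to every candidate with
$\bar d=\bar u^\top A\bar v$ that does at least as well as the comparison
point. With probability tending to one, these candidates have uniformly well
conditioned designs and so form a compact set. Thus a minimizer exists.

\subsection{Technical lemmas}\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
We have $gI\preceq H\preceq2I$ and $M\succeq H$, which gives the first bound.
For a unit vector $f$, the vector $x=M^{-1}B^\top Qf$ minimizes
$\phi(x)=x^\top Hx+\|Q(Bx-f)\|^2$. Therefore
\[
g\|x\|^2\le\phi(x)\le\phi\Big(\frac{B^\top f}{1+b^2}\Big)
\le\frac{2b^2+1}{(1+b^2)^2}\le\frac{4}{(1+b)^2}.\qedhere
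\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The two block rows of $M\eta=\xi+B^\top Q\eps$ are
\begin{align*}
(I+\beta_u^2Q)\eta_u+(\beta_u\beta_vQ-\Ap)\eta_v&=\xi_u+\beta_uQ\eps,\\
(\beta_u\beta_vQ-\Ap^\top)\eta_u+(I+\beta_v^2Q)\eta_v&=\xi_v+\beta_vQ\eps .
\end{align*}
Solve the second for $\eta_v$. Since $(I+\beta_v^2Q)^{-1}Q=Q/(1+\beta_v^2)$
and $|\beta_u|\asymp|\beta_v|\asymp b$, we get
$\|\eta_v\|\lesssim\|\eta_u\|+a$.

Let $R$ project onto the orthogonal complement of the columns of $W$ and
$\Ap$. Its rank is at least $n-p-r-1$, which is of order $n$. Apply
$(1+\beta_v^2)R$ to the first row and $\beta_u\beta_vR$ to the second, and
subtract:
\[
R\{(1+b^2)I+\beta_u\beta_v\Ap^\top\}\eta_u
=R\{(1+\beta_v^2)\xi_u-\beta_u\beta_v\xi_v+\beta_u\eps\}.
\]
The vectors $\xi_u,\xi_v,\eps$ are independent, because $(I-P_u)E$ and
$u^\top E$ are independent. So the right side is $N(0,\sigma^2R/n)$ with
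$\sigma^2\ge(1+\beta_v^2)^2s^2+\beta_u^2t^2$, and its norm is
$\gtrsim(1+b^2)a$. The left side has norm at most $2(1+b^2)\|\eta_u\|$. Thus
$a\lesssim\|\eta_u\|$, and hence $\|\eta\|+a\lesssim\|\eta_u\|$. The argument
for $\eta_v$ is symmetric.
\end{proof}

\section{Proofs for the counterexamples}\label{sec:examples}

\subsection{Proof of Proposition~\ref{prop:bias}}

Here $\rho^2=\kappa+1/\lambda\to0$, so
Assumptions~\ref{as:noise}--\ref{as:snr} and \eqref{eq:original} hold. After
rescaling, $g=1$, $H=I$, $W^\top W=I$, $s^2=\kappa$, $t^2=1/\lambda$ and
$\beta_u=\beta_v=t$. Put $\nu=\rho^2+n^{-1/2}$.

By \eqref{eq:lin}, $\eta=\xi+B^\top Q(\eps-B\eta)=\xi+O_P(t^2)$ and
$W^\top B\eta=W^\top B\xi=O_P(ts/\sqrt n)$. Since $\gamma\le\rho$,
\eqref{eq:key} and \eqref{eq:betarate} give
\[
\delta=\xi+O_P(\rho^2),\qquad
\eta_\beta=W^\top\eps+o_P(t/\sqrt n),\qquad
\delta_\beta=O_P(t\nu),\qquad e=\eps+o_P(t).
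\]
The row of \eqref{eq:normal} that corresponds to $\hu$ thus reads
\begin{equation}\label{eq:row}
\hb_u-\beta_u=\hu^\top\eps-t\,\hu^\top\delta_u-t\,\hu^\top\delta_v+o_P(t\nu).
\end{equation}
We evaluate the three inner products in turn.

First, \eqref{eq:foc} gives
$\hd\,\hu^\top\eps=(v^\top\hv)u^\top\eps+\eps^\top E\hv+\hb_u\eps^\top e/\hd$.
As $\eps$ is independent of $E$, we have
$\eps^\top E\hv=\eps^\top E(v+\xi_v)+O_P(t\rho^3)=o_P(t\nu)$. Since
$\|\eps\|^2/t^2\to1$ in probability,
$\hu^\top\eps=u^\top\eps+t^3+o_P(t\nu)$.

Second, $\hu^\top\delta_u=\|\delta_u\|^2/2=s^2/2+o_P(\nu)$.

Third, $\hu^\top\delta_v=u^\top\hv+\xi_u^\top\xi_v+O_P(\rho^3)$, and
$\xi_u^\top\xi_v=O_P(s^2/\sqrt n)$ by independence. Using \eqref{eq:foc},
$Au=Eu$ and $u^\top e=-\delta_u^\top e$, we find
\[
\hd\,u^\top\hv=(Eu)^\top\hu-\hb_v\delta_u^\top e/\hd
=(Eu)^\top(u+\xi_u)+O_P(\rho^3)=O_P(s/\sqrt n+\rho^3),
\]
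because $Eu$ is independent of $Ev$. Hence $\hu^\top\delta_v=o_P(\nu)$.

Substituting in \eqref{eq:row} gives
$\hb_u-\beta_u=\eta_{\beta_u}+t(t^2-s^2/2)+o_P(t\nu)$. Dividing by $t$ returns
to the original scale and proves \eqref{eq:bias}. The limit law of
$\eta_{\beta_u}$ follows from $\sqrt n\,u^\top\eps/t\sim N(0,1)$.\qed

\subsection{Proof of Proposition~\ref{prop:needed}}

Let $\mathbf 1,u,v,w,\tilde w$ be orthogonal vectors of length $\sqrt n$, and
let $d=\sigma_y=1$. On the original scale the examples are as follows.
\begin{center}\small
\begin{tabular}{ccccccc}
\toprule
&$X$&$\Ap$&$(\beta_u,\beta_v)$&$\sigma_a$&$\lambda$&Violation\\
\midrule
(a)&$\mathbf 1$&$nQ/2$&$(1,-2)$&$n^{-8}$&$n^6$&$r=n-2$\\
(b)&$\mathbf 1$&$(1-n^{-2})ww^\top$&$(1,-1)$&$n^{-8}$&$n^6$
&$\zeta\asymp n^{3/2}$\\
(c)&$(\mathbf 1,u+\tilde w)$&$(1-n^{-4})(ww^\top-\tilde w\tilde w^\top)$
&$n^{9/2}(1,-1)$&$n^{-4}$&$n^9$&$\gamma=n^{3/2}$\\
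\bottomrule
\end{tabular}
\end{center}
The orders of $(\rho,\zeta,\gamma)$ are $(n^{-3},n^{-1/2},n^{-23/2})$,
$(n^{-1},n^{3/2},n^{-17/2})$ and $(n^{-1/2},n^{-1},n^{3/2})$ respectively. In
each case $W^\top W/n$ is a fixed positive definite matrix. So the original
hypotheses hold and exactly one condition in \eqref{eq:cond1} fails. We now
rescale, dividing $w$ and $\tilde w$ by $\sqrt n$ as well.

In (a) and (b) we have $s=n^{-17/2}$, $b\asymp t=n^{-3}$, $W^\top W=I$ and
$\rho=O(1/n)$. By \eqref{eq:normal},
\begin{equation}\label{eq:ab}
\delta_\beta=W^\top\eps+O_P(t/n),\qquad e=Q\eps+O_P(t/n).
\end{equation}

\paragraph{(a) The rank condition.}
Here $M(0,Q\eps)=-(\tfrac12+2t^2)(Q\eps,-2Q\eps)$ is a nonzero multiple of
$B^\top Q\eps$. So $\eps$ contributes nothing to $\eta_u$, and
$\|\eta_u\|\lesssim s$. On the other hand, apply $Q$ to both blocks of the
last equation in \eqref{eq:foc} and eliminate $Q\hv$:
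\[
\hd(\hd^2-\tfrac14)Q\delta_u=(\hd\hb_u+\tfrac12\hb_v)Qe+O_P(s).
\]
By \eqref{eq:ab}, $\hd\hb_u+\hb_v/2=(u+v/2)^\top\eps+O_P(t/n)$. Hence
$\|\delta_u\|\gtrsim t^2/\sqrt n=n^2s$, and (C1) fails.

\paragraph{(b) The condition on $\zeta$.}
The subspace $\{(x,-x):x\in\mathbb R^n\}$ contains $B^\top Q\eps$. It is
invariant under $M$, and $M\succeq I$ on it. So
$\|\eta\|\lesssim s/g+t^2\lesssim t^2$. The inner product of the last equation
in \eqref{eq:foc} with $(w,w)$ gives, by \eqref{eq:ab},
\[
\hd(\hd-1+g)\,w^\top(\delta_u+\delta_v)
=(\hb_u+\hb_v)w^\top e+O_P(s)
=\{(u+v)^\top\eps\}(w^\top\eps)+o_P(t^2/n).
\]
Since $\hd-1=o_P(g)$, we get $\|\delta\|\gtrsim t^2/(ng)=nt^2$, and (C1)
fails.

\paragraph{(c) The condition on $\gamma$.}
Now $g=n^{-4}$, $s=t=n^{-9/2}$ and $(\beta_u,\beta_v)=(1,-1)$. The vectors
$(w,w)$ and $(\tilde w,-\tilde w)$ are eigenvectors of $M$ with eigenvalue
$g$. Both are orthogonal to $B^\top Q\eps$, and $M\succeq I$ on their
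orthogonal complement. As $s/(g\sqrt n)=1/n$,
\[
n\eta=Z_1(w,w)+Z_2(\tilde w,-\tilde w)+o_P(1),
\]
where $Z_1$ and $Z_2$ are independent $N(0,1/2)$ variables.

Suppose that (C1) holds. Then $n\delta$ has the same expansion, and
\eqref{eq:normal} gives
$n\delta_\beta=-2Z_2(W^\top W)^{-1}W^\top\tilde w+o_P(1)$. Because
$\tilde w=W(0,1,-1,0)^\top$, it follows that $n(\hb_u+\hb_v)=2Z_2+o_P(1)$.
Thus
\[
n^2(\hb_u+\hb_v)\,w^\top\hu=2Z_1Z_2+o_P(1).
\]
However, $\|e\|\lesssim n^{-5/2}$ by \eqref{eq:energy}. Then \eqref{eq:foc}
gives $w^\top(\hu-\hv)=w^\top(\hd\hu-A\hv)+O_P(g)=O_P(n^{-5/2})$. By the
definition of $e$,
\[
(\hb_u+\hb_v)\,w^\top\hu=w^\top(\eps-e)+\hb_v\,w^\top(\hu-\hv)=O_P(n^{-5/2}).
\]
The last two displays contradict each other, so (C1) fails.\qed

\end{document}
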